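\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\vp}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\ov}{\stackrel{\vee}{\otimes}}
\newcommand{\w}[1]{\mathsf{#1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Multipartite Bell inequality, random codes and matrix algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E^n_d$ be the minimal tensor product of $d$ copies of $\ell_1^n$, each
with its maximal operator space structure. Pisier's upper bound for the
violation of $d$-partite Bell inequalities is an iteration of the inequality
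$\|E^n_{d-1}\ov\ell_1^n\to E^n_d\|\le\sqrt n$. For this norm the examples of
Bri\"et and Vidick give only the exponent $1/4$. We show that $\sqrt n$ is
attained, up to a numerical factor, as soon as $d\ge C\log n$, and that for
fixed $n$ the norm tends to $\|\min(\ell_1^n)\to\ell_1^n\|_{cb}$ as
$d\to\infty$. For all $d\ge7$ it is at least
$c\min\{e^{cd}n^{1/4},n^{1/2}\}$. We do not determine its order for fixed $d$.
These bounds come from an embedding theorem: if $d\ge C\log(2L/\vp)$, then
$E^3_d$ contains the symmetrized matrix algebra $M_L\cap M_L^{op}$ with
complete distortion $1+\vp$. The dimension $3$, the symmetrization and the
order $\log L$ are all optimal.
\end{abstract}

\section{Multipartite Bell inequality}

Scalars are complex, and $c,C$ are positive numerical constants that may change
from line to line. We give $\ell_1^n$ its maximal operator space structure and
put $E^n_d=\ell_1^n\otimes_{\min}\cdots\otimes_{\min}\ell_1^n$ ($d$ factors).
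For matrix coefficients $y_{i_1\dots i_d}$ this means
$$\Big\|\sum y_{i_1\dots i_d}\otimes e_{i_1}\otimes\cdots\otimes e_{i_d}\Big\|_{\min}
=\sup\Big\|\sum y_{i_1\dots i_d}\otimes U^{(1)}_{i_1}\otimes\cdots\otimes U^{(d)}_{i_d}\Big\|,$$
the supremum being over all families of unitary matrices $U^{(p)}_i$. We call
such a family a \emph{strategy}. The largest Bell violation $C_d(n)$ is the
norm of the identity from the $d$-fold injective tensor product to $E^n_d$. Our
subject is
$$\rho_d(n)=\|E^n_{d-1}\ov\ell_1^n\to E^n_d\|.$$
It is the largest factor that $d$ players with $n$ questions can lose when one
of them must answer with scalars, while the others keep unlimited entanglement.

In \cite[\S4]{P} Pisier observes that $\rho_d(n)\le\sqrt n$. Together with
Grothendieck's inequality $\rho_2(n)\le K_G$, this gives
$C_d(n)\le K_Gn^{(d-2)/2}$. In the other direction, $\rho_3(n)$ is unbounded by
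\cite{PWPVJ}, and the construction of \cite{BV}, as refined in \cite{P}, gives
$$\rho_d(n)\ge\rho_3(n)\ge C_3(n)/K_G\ge cn^{1/4}(\log n)^{-3/2}\qquad(d\ge3).$$
We know of no earlier lower bound with an exponent above $1/4$, for any number
of players. In \S2 we obtain $\rho_d(n)\ge c\sqrt n$ for $d\ge C\log n$, so no
bound independent of $d$ can improve on Pisier's by more than a constant. We
deduce this from the following theorem.

For $x=\sum x_{ab}\otimes e_{ab}\in M_k\otimes M_L$ let
$$\|x\|_{\sym}=\max\Big\{\Big\|\sum x_{ab}\otimes e_{ab}\Big\|,\
\Big\|\sum x_{ab}\otimes e_{ba}\Big\|\Big\}.$$
These are the matrix norms of $M_L\cap M_L^{op}$. The second norm in the
maximum equals $\|\sum{}^tx_{ab}\otimes e_{ab}\|$, and for $k=1$ the two
coincide.

\begin{thm}\label{main}
There is a constant $C$ with the following property. Let $L\ge1$, $0<\vp\le1$,
$m\ge3$ and $d\ge C\log(2L/\vp)$. Then there is a linear map
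$\tau:M_L\to E^m_d$ such that, for all $k$ and all $x\in M_k\otimes M_L$,
\begin{equation}\label{emb}
\|x\|_{\sym}\le\|(\id\otimes\tau)(x)\|_{\min}\le(1+\vp)\|x\|_{\sym}.
\end{equation}
Moreover $\tau$ has a completely contractive left inverse.
\end{thm}

The proof goes as follows. We encode $\C^L$ into $r$ qubits by a random
isometry, and each qubit is measured by a group of eight players. Any strategy
of such a group is a convex combination of two parts. The first has a fixed
positive weight and is a true qubit measurement, up to transposition. The
second only satisfies a Hilbertian bound. Thus a positive proportion of the
qubits is typically measured correctly, and a Cauchy--Schwarz inequality shows
that the other qubits then do no harm.

Several ingredients are borrowed. The relation between the CHSH inequality and
Clifford algebras is due to Tsirelson \cite{Ts}, with a robust version by
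Slofstra \cite{Sl}. The isometry in Claim 2 below is the usual one from
self-testing and stability theory \cite{MYS,GH}, and the ambiguity caused by
transposition is familiar from \cite{MM}. Codes were used to spread a state
among provers in \cite{FV,Ji}. The idea of expanding a random operator of low
rank in a basis of unitaries comes from \cite{BV}. The closest earlier results
in spirit are the device independent entanglement witnesses of
\cite{BGLP,BSCA}. In particular \cite{BSCA} uses self-tested measurements to
evaluate an arbitrary witness, and its conclusion applies to strategies that
pass the self-test. For \eqref{emb} we need a tensor that is linear in $x$ and
a bound that holds for every strategy.

We first collect the tools in four remarks.

\begin{rem}\label{symm}
The transposes of the unitaries in a strategy form another strategy. Hence the
norm of an element of $M_k\otimes E^m_d$ does not change when its coefficients
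in $M_k$ are transposed. Also, if $m\le m'$ and $d\le d'$, then $E^m_d$ embeds
completely isometrically in $E^{m'}_{d'}$, with a completely contractive left
inverse (tensor with copies of $e_1$). In particular $\rho_d(n)$ is
non-decreasing in $d$.
\end{rem}

\begin{rem}\label{OH}
Let $\w I,\w X,\w Y,\w Z$ be the Pauli matrices, and put
$$u_0=\w I,\qquad u_1=i\w X,\qquad u_2=i\w Y,\qquad u_3=i\w Z.$$
We call a linear map $\phi:M_2\to M_D$ \emph{admissible} if the matrices
$c_\mu=\phi(u_\mu)$ are self-adjoint and
\begin{equation}\label{adm}
\frac14\sum_{\mu=0}^3\tr(c_\mu\alpha c_\mu\alpha)\le\tr(\alpha^2)
\qquad\text{for all }\alpha\ge0.
\end{equation}
This is a bound in the operator Hilbert space $OH$ of \cite{OH}. It holds if
the $c_\mu$ are self-adjoint contractions, and it is preserved when the $c_\mu$
are transposed.

If $\phi$ is admissible and $\lambda>1$, there is a positive invertible matrix
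$\beta$ such that $\phi^z=\beta^{-z}\phi(\cdot)\beta^z$ satisfies
\begin{equation}\label{rc}
\begin{aligned}
\sum\nolimits_{i,j}\phi^z(e_{ij})\phi^z(e_{ij})^*&\le2\lambda
&&\text{if }\operatorname{Re}z=1/2,\\
\sum\nolimits_{i,j}\phi^z(e_{ij})^*\phi^z(e_{ij})&\le2\lambda
&&\text{if }\operatorname{Re}z=-1/2.
\end{aligned}
\end{equation}
To see this, let $\Phi(y)=\frac14\sum c_\mu yc_\mu$. This map preserves
positivity and is self-adjoint on the Hilbert--Schmidt class. For self-adjoint
$y$ we have $|\tr(y\Phi(y))|\le\tr(|y|\Phi(|y|))\le\tr(y^2)$, so $\Phi$ is a
contraction on that class. Therefore $\beta=\sum_{j\ge0}\lambda^{-j}\Phi^j(1)$
converges, $\beta\ge1$ and $\Phi(\beta)\le\lambda\beta$. The sums in \eqref{rc}
do not depend on the orthonormal basis of $M_2$. In the basis
$(u_\mu/\sqrt2)$ they are $2\beta^{-z}\Phi(\beta)\beta^{-\bar z}$ and
$2\beta^{\bar z}\Phi(\beta)\beta^z$, which gives \eqref{rc}.
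\end{rem}

\begin{rem}\label{flat}
Let $V:\C^L\to(\C^2)^{\otimes r}$ be linear. For $J\subset\{1,\dots,r\}$ we
rearrange the entries of $V$ into an operator
$$V^J:(\C^2)^{\otimes J}\otimes\C^L\to(\C^2)^{\otimes J^c},$$
and we put $\kappa(J)=2^{|J|/2}\|V^J\|$. Let $T,I,J$ be a partition of
$\{1,\dots,r\}$. Suppose that $\phi_p$ is the identity of $M_2$ for $p\in T$
and is admissible for $p\in I\cup J$. Then for $x\in M_k\otimes M_L$
\begin{equation}\label{key}
\Big\|\sum_{a,b}x_{ab}\otimes(\phi_1\otimes\cdots\otimes\phi_r)(Ve_{ab}V^*)\Big\|
\le\kappa(I)\kappa(J)\|x\|.
\end{equation}

The proof uses the inequality
\begin{equation}\label{cs}
\Big\|\sum_{\xi,\eta}\Theta_{\xi\eta}\otimes f_\xi\otimes g_\eta\Big\|
\le\Big\|\sum f_\xi f_\xi^*\Big\|^{1/2}\,\big\|[\Theta_{\xi\eta}]\big\|\,
\Big\|\sum g_\eta^*g_\eta\Big\|^{1/2},
\end{equation}
which holds because the sum is the product of a row, a block matrix and a
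column. In the sum in \eqref{key}, replace $\phi_p$ by $\phi_p^z$ for $p\in I$
and by $\phi_p^{-z}$ for $p\in J$. We get a function $F(z)$ that is bounded and
analytic on the strip $|\operatorname{Re}z|\le1/2$.

Let $\operatorname{Re}z=1/2$. Write the entries of $V$ as $V_{tij,a}$, where
$t,i,j$ are multi-indices on $T,I,J$. Then $F(z)$ is a sum as in \eqref{cs},
with
$$f_{ii'}=\Big(\bigotimes_{p\in I}\phi_p^z\Big)(e_{ii'}),\qquad
g_{jj'}=\Big(\bigotimes_{p\in J}\phi_p^{-z}\Big)(e_{jj'}),$$
$$\Theta_{ii',jj'}=\sum_{a,b,t,t'}V_{tij,a}\,\overline{V_{t'i'j',b}}\;
x_{ab}\otimes e_{tt'}.$$
By \eqref{rc} the outer factors in \eqref{cs} are at most $(2\lambda)^{|I|/2}$
and $(2\lambda)^{|J|/2}$. The matrix $\Theta$ is a product of three operators,
each tensored with an identity. First $(V^I)^*$ takes the indices $(t',j')$ to
$(i',b)$, then $x$ takes $b$ to $a$, and then $V^J$ takes $(j,a)$ to $(t,i)$.
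Hence
$$\|F(z)\|\le\lambda^{r/2}\kappa(I)\kappa(J)\|x\|.$$
On the line $\operatorname{Re}z=-1/2$ we exchange the roles of $I$ and $J$ and
get the same bound. The three lines theorem gives it at $z=0$, and we let
$\lambda\to1$.
\end{rem}

\begin{rem}\label{code}
Put $h=\sqrt L+2\sqrt r$ and assume $h<2^{r/2}$. Then there is an isometry
$V:\C^L\to(\C^2)^{\otimes r}$ such that
\begin{equation}\label{kappa}
\kappa(J)\le\frac{1+h2^{|J|-r/2}}{1-h2^{-r/2}}
\qquad\text{for all }J\subset\{1,\dots,r\}.
\end{equation}
We use \cite[Theorem II.13]{DS}. It says that a $p\times q$ matrix with
independent standard real Gaussian entries has norm at most $\sqrt p+\sqrt q+t$
and, if $p\ge q$, smallest singular value at least $\sqrt p-\sqrt q-t$, each
assertion failing with probability at most $e^{-t^2/2}$. Take such a matrix $G$
of size $2^r\times L$, and $t=2\sqrt r$. Since $(2^r+1)e^{-2r}<1$, some
realization has smallest singular value at least $2^{r/2}-h$ and satisfies
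$$\|G^J\|\le2^{(r-|J|)/2}+2^{|J|/2}\sqrt L+2\sqrt r\qquad\text{for all }J.$$
Let $V=G(G^*G)^{-1/2}$. Then $V^J=G^J(1\otimes(G^*G)^{-1/2})$, and
\eqref{kappa} follows.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
The first claim builds a group of eight players, and the second describes all
its strategies.

\medskip\noindent{\bf Claim 1:} There are $t_0,\dots,t_3\in E^3_8$ and a
complete contraction $\pi:E^3_8\to M_2$ such that $\pi(t_\mu)=u_\mu$ and
\begin{equation}\label{chsh}
\|t_\mu\|\le1,\qquad\|t_\mu\pm t_\nu\|\le\sqrt2\quad(\mu\ne\nu).
\end{equation}

We first do this in $E^4_4$. The strategy in which every player uses
$\w I,\w X,\w Y,\w Z$ is a completely contractive linear bijection
$E^4_4\to M_2^{\otimes4}$. We use it to name the elements of $E^4_4$. The basis
vectors are then the Pauli words of length four, and each has
$\|\cdot\|_{\min}$ equal to $1$.

The words $\w{XXXX}$, $\w{YYYY}$, $\w{IXYZ}$ generate an abelian group
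$\mathcal S$ of order $8$, which contains $\w{ZZZZ}$. Its average
$\Pi=\frac18\sum_{S\in\mathcal S}S$ is a projection of rank $2$. Put
$$\begin{aligned}
P_1&=\w{XXII},&P_2&=\w{YIYI},&P_3&=\w{ZIIZ},\\
P_1'&=\w{IIXX},&P_2'&=\w{IYIY},&P_3'&=\w{IZZI}.
\end{aligned}$$
These six words commute with $\mathcal S$, and $P_jP_j'\in\mathcal S$. The
$P_j$ anticommute and $P_1P_2P_3=i\,\w{IXYZ}$. So they act as $\w X,\w Y,\w Z$
in a suitable orthonormal basis of the range of $\Pi$. Let $t_0=\Pi$ and
$t_j=iP_j\Pi$, and let $\pi$ be the compression to that range. Then
$\pi(t_\mu)=u_\mu$. Also $\|t_\mu\|_{\min}\le1$, since $t_\mu$ is an average of
unimodular multiples of words.

Each $t_\mu\pm t_\nu$ has the form $v(1+\zeta P_j)\Pi$, where $\zeta=\pm i$ and
$v$ is a unimodular multiple of a word. Since $\Pi=\frac12(1+P_jP_j')\Pi$, it
is the average over $S\in\mathcal S$ of
$$\tfrac12\,vS\,(1+\zeta P_j+\zeta P_j'+P_jP_j').$$
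The supports of $P_j$ and $P_j'$ split the four players into two pairs. Write
$vS=f\otimes g$ accordingly, and put $f'=\zeta fP_j$ and $g'=\zeta gP_j'$. The
last expression becomes
$$\tfrac12\big(f\otimes(g+g')+f'\otimes(g-g')\big).$$
In any strategy $f,f',g,g'$ turn into unitaries. By \eqref{cs} and the
parallelogram identity the norm is then at most
$\frac12\cdot\sqrt2\cdot2=\sqrt2$. This proves \eqref{chsh} in $E^4_4$.

Now map $\ell_1^4$ to $E^3_2$ by sending $\w I,\w X,\w Y,\w Z$ to
$e_1\otimes e_1$, $e_2\otimes e_2$, $e_3\otimes e_2$, $e_1\otimes e_3$. This is
a complete contraction, so its fourth tensor power preserves \eqref{chsh}. Let
the first of the two players use $(\w I,\w X,\w Y)$ and the second
$(\w I,\w X,\w Z)$. The four tensors become $\w{II},\w{XX},\w{YX},\w{IZ}$, and
these act as $\w I,\w X,\w Y,\w Z$ on the span of $e_1\otimes e_1$ and
$e_2\otimes e_2$ in $\C^2\otimes\C^2$. So $\pi$ factors through $E^3_8$ by a
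complete contraction, and Claim 1 is proved.

\medskip\noindent{\bf Claim 2:} There is a numerical constant $0<s<1$ with the
following property. Let $\phi:M_2\to M_D$ be linear, and suppose that the
matrices $b_\mu=\phi(u_\mu)$ are self-adjoint and satisfy \eqref{chsh}. Then
$$\phi=s\chi+(1-s)\psi,$$
where $\psi$ is admissible and $\chi(u_\mu)=W^*\Gamma_\mu W$ for an isometry
$W$ and anticommuting self-adjoint unitary matrices $\Gamma_0,\dots,\Gamma_3$.

\smallskip
Let $a_\mu=\operatorname{sgn}(b_\mu)$, with $\operatorname{sgn}0=1$. For
$S\subset\{0,1,2,3\}$ let $a_S$ be the product of the $a_\mu$, $\mu\in S$, in
increasing order. Let $\epsilon(S,\mu)=(-1)^{|\{\nu\in S:\,\nu>\mu\}|}$. Define
$W:\C^D\to\C^D\otimes\C^{16}$ and $\Gamma_\mu$ by
$$W\xi=\frac14\sum_Sa_S\xi\otimes e_S,\qquad
\Gamma_\mu(\xi\otimes e_S)=\epsilon(S,\mu)\,\xi\otimes e_{S\triangle\{\mu\}}.$$
Then $W$ is an isometry and the $\Gamma_\mu$ are anticommuting self-adjoint
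unitaries. Put $g_\mu=W^*\Gamma_\mu W$. We have to check \eqref{adm} for
$(b_\mu-sg_\mu)/(1-s)$.

Fix $\alpha\ge0$ with $\tr(\alpha^2)=1$. For self-adjoint quadruples write
$\langle b,g\rangle=\frac14\sum\tr(b_\mu\alpha g_\mu\alpha)$, a real symmetric
bilinear form. Let $\delta=1-\langle b,b\rangle$. With $\|\cdot\|_2$ the
Hilbert--Schmidt norm, we have
\begin{equation}\label{defect}
4\delta=\sum_\mu\Big(\tr\big(\alpha(1-b_\mu^2)\alpha\big)
+\tfrac12\|b_\mu\alpha-\alpha b_\mu\|_2^2\Big),
\end{equation}
and every term is non-negative. Write $A\approx B$ if
$\|A-B\|_2\le C\sqrt\delta$. This relation survives multiplication by a
contraction on either side. Since $(a_\mu-b_\mu)^2\le1-b_\mu^2$, formula
\eqref{defect} gives
\begin{equation}\label{comm}
a_\mu\alpha\approx b_\mu\alpha\approx\alpha b_\mu\approx\alpha a_\mu.
\end{equation}

For $\mu\ne\nu$ let $\Delta=2-b_\mu^2-b_\nu^2$ and $H=b_\mu b_\nu+b_\nu b_\mu$.
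By \eqref{chsh} we have $0\le\Delta\pm H\le2$, so
$(\Delta\pm H)^2\le2(\Delta\pm H)$. Adding the two inequalities gives
$H^2\le2\Delta$, and hence $H\alpha\approx0$ by \eqref{defect}. By
\eqref{comm},
$$a_\mu a_\nu\alpha\approx a_\mu\alpha b_\nu\approx b_\mu\alpha b_\nu
\approx b_\mu b_\nu\alpha.$$
Therefore $a_\mu a_\nu\alpha\approx-a_\nu a_\mu\alpha$. If $v,v'$ are products
of at most three of the $a$'s, then $v'\alpha\approx\alpha v'$ by \eqref{comm},
and so $va_\mu a_\nu v'\alpha\approx-va_\nu a_\mu v'\alpha$. At most three such
exchanges give
$$a_Sa_\mu\alpha\approx\epsilon(S,\mu)\,a_{S\triangle\{\mu\}}\alpha
\qquad\text{for every }S.$$
This says that $Wa_\mu\alpha\approx\Gamma_\mu W\alpha$. Using \eqref{comm}
again, we get $W\alpha b_\mu\approx\Gamma_\mu W\alpha$.

Now $\tr(b_\mu\alpha g_\mu\alpha)$ is the scalar product of these two
operators. Moreover $\|\Gamma_\mu W\alpha\|_2=1$, and
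$\|W\alpha b_\mu\|_2^2\ge1-4\delta$ by \eqref{defect}. Thus
$$\tr(b_\mu\alpha g_\mu\alpha)
=\tfrac12\big(1+\|W\alpha b_\mu\|_2^2
-\|W\alpha b_\mu-\Gamma_\mu W\alpha\|_2^2\big)\ge1-C_0\delta$$
for a numerical constant $C_0\ge1$. The $g_\mu$ are contractions, so
$\langle g,g\rangle\le1$. With $s=1/(2C_0)$ we obtain
$$\langle b-sg,b-sg\rangle\le1-\delta-2s(1-C_0\delta)+s^2=(1-s)^2.$$
Since $g$ does not depend on $\alpha$, this proves Claim 2.

\medskip
We now construct $\tau$. By Remark \ref{symm} we may assume $m=3$ and $d=8r$.
Let $\theta:M_2\to E^3_8$ send $u_\mu$ to $t_\mu$, take $V$ from Remark
\ref{code}, and put
$$\tau(y)=\theta^{\otimes r}(VyV^*)\qquad(y\in M_L).$$
The map $V^*\pi^{\otimes r}(\cdot)V$ is a completely contractive left inverse
of $\tau$. With Remark \ref{symm}, this gives the first inequality in
\eqref{emb}.

For the second, fix $x$ with $\|x\|_{\sym}\le1$, and let
$\mathcal N(\phi_1,\dots,\phi_r)$ be the left side of \eqref{key}. A strategy
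composed with $\theta$ gives one map $\phi_p$ for each group of eight players,
and the matrices $\phi_p(u_\mu)$ satisfy \eqref{chsh}. We must bound
$\mathcal N(\phi_1,\dots,\phi_r)$. Replace each $\phi_p(u_\mu)$ by
$$\begin{pmatrix}0&\phi_p(u_\mu)\\ \phi_p(u_\mu)^*&0\end{pmatrix}.$$
This keeps \eqref{chsh}, and it cannot decrease $\mathcal N$ because the old
map is a corner of the new one. So Claim 2 applies, and
$\phi_p=s\chi_p+(1-s)\psi_p$.

Let $R\subset\{1,\dots,r\}$ contain each point independently with probability
$s$. Expanding the tensor product, we find
\begin{equation}\label{avg}
\mathcal N(\phi_1,\dots,\phi_r)\le\E\,\mathcal N_R,
\end{equation}
where $\mathcal N_R$ is the value of $\mathcal N$ with $\chi_p$ on $R$ and
$\psi_p$ off $R$.

Fix $R$. Deleting the isometries $W$ cannot decrease $\mathcal N_R$. Four
anticommuting self-adjoint unitaries are always a multiple of the irreducible
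system
$$\gamma(u_\mu)=\begin{pmatrix}0&u_\mu\\u_\mu^*&0\end{pmatrix}.$$
So we may replace each $\chi_p$ by this linear map $\gamma:M_2\to M_4$, which
is admissible. Since $u_\mu^*=\w Y\,{}^tu_\mu\w Y$, the map $\gamma$ equals
$y\mapsto y\oplus{}^ty$ up to fixed unitaries on the left and on the right.
Hence $\mathcal N_R\le\max_{A\subset R}\mathcal N_{R,A}$, where
$\mathcal N_{R,A}$ is computed with the transposition on $A$, the identity on
$R\setminus A$ and $\psi_p$ off $R$. There are two cases.

$\bullet$ If $|A|\le|R|/2$, let $T=R\setminus A$. On $A$ we put $\gamma$ back
in place of the transposition, which cannot decrease $\mathcal N$. We are then
in the situation of Remark \ref{flat}.

$\bullet$ If $|A|>|R|/2$, let $T=A$ and transpose the whole matrix whose norm
is $\mathcal N_{R,A}$. This exchanges the identity and the transposition, keeps
the other maps admissible, and replaces $x$ by $\sum{}^tx_{ab}\otimes e_{ab}$,
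which has norm at most $1$. We then proceed as in the first case.

In both cases $|T|\ge|R|/2$. Split the complement of $T$ into two sets $I,J$ of
size at most $(r-|T|+1)/2$. By \eqref{key} and \eqref{kappa},
$$\mathcal N_R\le\frac{(1+\sqrt2\,h\,2^{-|R|/4})^2}{(1-h2^{-r/2})^2}
\le\frac{1+5h^2\,2^{-|R|/4}}{(1-h2^{-r/2})^2}.$$
We have $\E\,2^{-|R|/4}=q^r$, where $q=1-s+s2^{-1/4}<1$ is a numerical
constant. So \eqref{avg} gives
$$\|(\id\otimes\tau)(x)\|_{\min}\le\frac{1+5h^2q^r}{(1-h2^{-r/2})^2}.$$
Since $h^2\le2L+8r$, the condition $r\ge C\log(2L/\vp)$ ensures both that
$h<2^{r/2}$ and that the right side is at most $1+\vp$.
\end{proof}

\section{A sharp inequality}

For an operator space $F$ let $\alpha(F)=\|\id:\min(F)\to F\|_{cb}$, as in
\cite{Pa}. The argument of \cite[\S4]{P} shows that
\begin{equation}\label{triv}
\|E\ov F\to E\otimes_{\min}F\|\le\alpha(F)
\end{equation}
for every operator space $E$, and then uses $\alpha(\ell_1^n)\le\sqrt n$. It
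takes no account of the special form of $E=E^n_{d-1}$. For $d=2$ this is
wasteful, by Grothendieck's inequality. For large $d$ nothing is lost.

\begin{thm}\label{sharp}
{\rm(i)} For every $m\ge3$ and every operator space $F$,
$$\lim_{d\to\infty}\|E^m_d\ov F\to E^m_d\otimes_{\min}F\|=\alpha(F).$$
Moreover $\lim_{d\to\infty}\rho_d(n)=\alpha(\ell_1^n)$ for every $n$.

{\rm(ii)} If $n\ge3$ and $d\ge C\log n$, then
$$c\sqrt n\le\rho_d(n)\le\sqrt n.$$
The lower bound is given by a tensor in $E^3_{d-1}\otimes\ell_1^n$.
\end{thm}

\begin{rem}\label{gauss}
We need two standard estimates. Let $x_1,\dots,x_n$ be $\ell\times\ell$
matrices whose entries are independent centered real Gaussians of variance
$1/\ell$, and write $x(z)=\sum z_ix_i$. Let $\|\cdot\|'$ be the operator norm
after any fixed rearrangement of the entries into a matrix with at most $n$
rows and at most $n$ columns. By Chevet's inequality (see \cite[\S2]{P}), a
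standard Gaussian tensor of size $n_1\times n_2\times n_3$ has expected
injective norm at most $C\sum\sqrt{n_j}$. Hence
\begin{equation}\label{chevet}
\E\sup_{\|z\|_2\le1}\|x(z)\|'\le C\sqrt{n/\ell}.
\end{equation}
On the other hand,
\begin{equation}\label{low}
\E\Big\|\sum x_i\otimes e_i\Big\|_{M_\ell\otimes_{\min}\ell_1^n}\ge n/\sqrt3.
\end{equation}
Indeed, write $x_i=U_i|x_i|$ and test $\sum x_i\otimes\overline{U_i}$ on the
vector $\ell^{-1/2}\sum e_j\otimes e_j$. The result is
$\ell^{-1}\sum\tr|x_i|$. Since $\E\tr|x_i|^2=\ell$ and $\E\tr|x_i|^4\le3\ell$,
H\"older's inequality gives $\E\tr|x_i|\ge\ell/\sqrt3$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $x\in M_L\otimes F$ and $y=(\tau\otimes\id)(x)$, with $\tau$ from Theorem
\ref{main}. Since $\|\tau\|\le1+\vp$ and $\tau$ has a completely contractive
left inverse,
\begin{equation}\label{transfer}
\|y\|_\vee\le(1+\vp)\|x\|_\vee,\qquad\|y\|_{\min}\ge\|x\|_{\min}.
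\end{equation}
The supremum of $\|x\|_{\min}/\|x\|_\vee$ over all $L$ and $x$ is $\alpha(F)$.
With \eqref{triv}, this proves the first formula in (i), and the second for
$n\ge3$. For $n\le2$ the space $\ell_1^n$ is minimal \cite{Pa}, so
$\rho_d(n)=\alpha(\ell_1^n)=1$.

For (ii) take $L=\ell=n$, $\vp=1$ and $x=\sum x_i\otimes e_i$ as in Remark
\ref{gauss}. Then $\|x\|_\vee\le\sqrt n\sup_{\|z\|_2\le1}\|x(z)\|$. By
\eqref{chevet} and \eqref{low}, some realization has
$\|x\|_{\min}/\|x\|_\vee\ge c\sqrt n$. Apply \eqref{transfer} with $m=3$ and
$d-1$ factors.
\end{proof}

\begin{rem}
Several consecutive steps of the iteration in \cite{P} can be sharp for one
tensor. Apply $\tau$ to the first factor of
$x^{\otimes k}\in M_{n^k}\otimes(\ell_1^n)^{\otimes k}$, with $x$ as above.
Both norms of $x^{\otimes k}$ are the $k$-th powers of those of $x$. So for
$n\ge3$ and $d\ge Ck\log n$,
$$(c\sqrt n)^k\le
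\|E^n_{d-k}\ov\ell_1^n\ov\cdots\ov\ell_1^n\to E^n_d\|\le n^{k/2}.$$
This does not say that the final bound $C_d(n)\le K_Gn^{(d-2)/2}$ is sharp,
since that would need $k=d-2$.
\end{rem}

\begin{rem}
The Banach--Mazur distance between $E^3_d$ and the injective product
$\ell_1^3\ov\cdots\ov\ell_1^3$ is at least $ce^{cd}$. Thus the two norms are
exponentially far apart under every linear isomorphism. Indeed, by Theorem
\ref{main} the first space contains $\ell_2^L$ with distortion $2$, where
$L\ge ce^{cd}$. The second embeds with distortion $2$ in $\ell_\infty^Q$, where
$Q\le(Cd)^{3d}$, as one sees by approximating each unimodular scalar within
$1/(2d)$. A Gaussian average shows that any embedding of $\ell_2^L$ in
$\ell_\infty^Q$ has distortion at least $c(L/\log(2Q))^{1/2}$.
\end{rem}

\section{Fewer factors}

Theorem \ref{main} can be combined with the random matrix method of
\cite{PWPVJ} and \cite[\S3]{P}. The resulting bound grows geometrically with
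$d$, from $n^{1/4}$ up to $n^{1/2}$.

\begin{thm}\label{few}
For all $n\ge1$ and $d\ge7$,
$$\rho_d(n)\ge c\min\{e^{cd}n^{1/4},\,n^{1/2}\}.$$
\end{thm}

We use \cite[Theorem 3.3]{HT}. Let $G_a$ be independent $M\times M$ matrices
with independent centered complex Gaussian entries of variance $1/M$. Let
$y_a\in M_k$ satisfy $\|\sum y_a^*y_a\|\le1$ and $\|\sum y_ay_a^*\|\le1$, and
put $S=\sum y_a\otimes G_a$. Then $\E\exp(tS^*S)\le\exp(4t+4t^2/M)\,1$ for
$0\le t\le M/2$. Taking the trace at $t=M/2$ gives
\begin{equation}\label{ht}
\Prob\{\|S\|>3\}\le kMe^{-M}.
\end{equation}

\begin{proof}
Since $\rho_d(n)\ge1$, we may assume that $n$ is large. Let $L\le n$ be the
largest integer for which Theorem \ref{main}, with $\vp=1$, gives a map
$\tau:M_L\to E^n_{d-7}$. If there is none, take $L=1$ and
$\tau(1)=e_1\otimes\cdots\otimes e_1$, with $E^n_0=\C$. Then
$L\ge c\min\{e^{cd},n\}$. Put
$$K=\lfloor\sqrt{n/L}\rfloor,\qquad\ell=LK,\qquad
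N=\lfloor\sqrt n\rfloor,\qquad M=N^3.$$
Since $\ell\ge\frac12\sqrt{nL}$, it suffices to prove
$\rho_d(n)\ge c\sqrt\ell$.

For $x=\sum x_{ab}\otimes e_{ab}\in M_L\otimes M_K$ consider four block
matrices: $[x_{ab}]$, $[x_{ba}]$, the row of all the $x_{ab}$, and the column
of all the $x_{ab}$. Consider also the same four with ${}^tx_{ab}$ in place of
$x_{ab}$. Let $|||x|||$ be the largest of these eight norms. Each of the eight
matrices has at most $LK^2\le n$ rows and columns. By \eqref{chevet} and
\eqref{low} we can therefore fix $x_1,\dots,x_n\in M_L\otimes M_K$ which, after
rescaling, satisfy
\begin{equation}\label{xi}
\sup_{\|z\|_2\le1}|||x(z)|||=1,\qquad
\Big\|\sum x_i\otimes e_i\Big\|_{\min}\ge c\sqrt{n\ell}.
\end{equation}

Let $G_a,G_b'$ ($a,b\le K$) be independent matrices as in \eqref{ht}, and let
$$\Omega(x)=\max\Big\{\Big\|\sum x_{ab}\otimes G_a\otimes G_b'\Big\|,\
\Big\|\sum{}^tx_{ab}\otimes G_a\otimes G_b'\Big\|\Big\}.$$
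Suppose that $|||x|||\le1$. Two applications of \eqref{ht} bound by $3$ the
norms of the row and of the column formed by the matrices
$\sum_bx_{ab}\otimes G_b'$, $a\le K$. A third application, conditionally on the
$G_b'$, bounds the first norm in $\Omega(x)$ by $9$. The second norm is treated
in the same way. All the coefficients fit in $M_{LM}$, so
$$\Prob\{\Omega(x)>9\}\le6LM^2e^{-M}.$$
The unit ball of $\ell_2^n$ has a $\frac12$-net with at most $5^{2n}$ points,
and $M/n\to\infty$. Hence, with probability tending to $1$,
\begin{equation}\label{Omega}
\Omega(x(z))\le18\|z\|_2\qquad\text{for all }z\in\C^n.
\end{equation}
Define $V:\C^K\to\C^M\otimes\C^M$ by
$Ve_a=M^{-1/2}\sum G_a(i,j)\,e_i\otimes e_j$, and define $V'$ likewise from the
$G_b'$. Then $\E\|V^*V-1\|_2^2=K^2/M^2\to0$. We fix a realization for which
\eqref{Omega} holds and all singular values of $V$ and $V'$ are at least $1/2$.

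Take an orthogonal basis of $M_N$ consisting of unitaries, and let
$\iota:M_N\to\ell_1^n$ send it to $e_1,\dots,e_{N^2}$. Identify
$M_M\otimes M_M$ with $M_N^{\otimes6}$ and define
$$\tau':M_K\to E^n_6,\qquad\tau'(y)=\iota^{\otimes6}(V\,y\ {}^tV').$$
The strategy given by the basis itself shows that $\tau'$ has a left inverse of
cb norm at most $4$.

Any strategy of one player, composed with $\iota$, is a map $\phi$ on $M_N$
with
$$\sum\phi(e_{ij})\phi(e_{ij})^*=\sum\phi(e_{ij})^*\phi(e_{ij})=N.$$
Apply \eqref{cs} with the first three players in the row and the last three in
the column. The two outer factors equal $\sqrt M$, and the middle matrix is
$M^{-1}\sum x_{ab}\otimes G_a\otimes G_b'$. So $\|(\id\otimes\tau')(x)\|_{\min}$
is at most $\Omega(x)$, and the same is true after transposing the $x_{ab}$. We
now apply \eqref{emb} for each strategy of these six players and obtain
$$\|(\tau\otimes\tau')(x)\|_{\min}\le2\,\Omega(x).$$

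Finally let $t=\sum(\tau\otimes\tau')(x_i)\otimes e_i\in
E^n_{d-1}\otimes\ell_1^n$. By \eqref{Omega} its norm in
$E^n_{d-1}\ov\ell_1^n$ is at most $36\sqrt n$. By \eqref{xi} and the two left
inverses, $\|t\|_{\min}\ge\frac c4\sqrt{n\ell}$. Hence
$\rho_d(n)\ge c\sqrt\ell$.
\end{proof}

We leave the following questions unanswered.

\smallskip
-- Is $\rho_d(n)\ge c\sqrt n$ for some fixed $d$ and all $n$? Our proof needs
$\log n$ factors because each group of players reduces the error only by a
constant factor.

-- Is there a fixed $d$ such that the spaces $M_L\cap M_L^{op}$ embed in
$E^m_d$ with bounded complete distortion, $m$ being allowed to depend on $L$?

-- Can one take $\vp=0$ in Theorem \ref{main}, with some finite $d=d(L)$?

\section{Upper bounds}

We end by checking that the parameters in Theorem \ref{main} cannot be
improved.

Three questions are needed. The space $\ell_1^2$ is minimal, hence so are
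$E^2_d$ and all its subspaces. But $M_L\cap M_L^{op}$ is far from minimal.
Indeed, for $L=n$ the tensor $x$ used in Theorem \ref{sharp}(ii) gives
$\alpha(M_L\cap M_L^{op})\ge c\sqrt L$, by \eqref{triv}.

The symmetrization is needed. Suppose that $\tau:M_L\to E^m_d$ satisfies
$\|x\|\le\|(\id\otimes\tau)(x)\|_{\min}\le\lambda\|x\|$ for all $k$ and all
$x\in M_k\otimes M_L$. Remark \ref{symm} gives $\|x\|_{\sym}\le\lambda\|x\|$.
So $\lambda$ is at least the cb norm of the transposition on $M_L$, which is
$L$.

The number of factors has the right order in $L$, because $\dim E^3_d=3^d$ must
be at least $L^2$.

Lastly, the identity from $\min(E^m_d)$ to $E^m_d$ factors through
$\min(\ell_1^m)\otimes_{\min}\cdots\otimes_{\min}\min(\ell_1^m)$, so
$\alpha(E^m_d)\le m^{d/2}$. By \eqref{triv},
$$\|E^m_d\ov\ell_1^n\to E^m_d\otimes_{\min}\ell_1^n\|
\le\min\{m^{d/2},\sqrt n\}.$$
Together with Theorem \ref{sharp}(ii), this shows that for each fixed $m\ge3$
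the least $d$ for which this norm reaches $c\sqrt n$ is of order exactly
$\log n$.

\end{document}
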